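\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[authoryear]{natbib}
\usepackage[title, titletoc]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\Large Efficiency beyond the first derivative:\\
The Barankin bound as the local minimax constant for\\ high-dimensional functionals and irregular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

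\begin{document}
\maketitle

\begin{abstract}
The H\'ajek--Le Cam local asymptotic minimax (LAM) theorem and the van Trees inequality measure the difficulty of estimating a functional by its first derivative. In high dimension this can give the wrong constant, and for non-differentiable functionals or irregular models it is undefined. We show that its place is taken by the Barankin bound, the smallest variance of an unbiased estimator. For arbitrary experiments and square-integrable functionals that satisfy a joint central limit condition, a limiting form of the Barankin bound is the exact LAM variance among all estimators. For functionals of bounded order in Gaussian models and in arbitrary product models, we reduce the condition to a one-dimensional central limit theorem. For polynomial functionals of a Gaussian mean of any dimension, with locally bounded variance, the unbiased estimator is LAM if and only if it is asymptotically normal. Applications include exact minimax constants for spectral functionals of a large noisy matrix and for a non-differentiable functional in the uniform model.
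\end{abstract}

{\small\textit{Keywords---} Local asymptotic minimax theorem, Barankin bound, Bhattacharyya bound, van Trees inequality, Higher-order influence functions, Non-differentiable functionals, Irregular models}

\tableofcontents

\section{Introduction}
A minimax lower bound settles an estimation problem when some estimator attains it, constant included. For a differentiable functional in a regular model, the local asymptotic minimax (LAM) theorem is such a bound \citep{hajek, lecam}, and the van Trees inequality gives a short route to it \citep{gill}. \citet{tk} asked what remains of this theory when the functional is not differentiable or the model is not regular. Their generalized van Trees inequalities hold in that generality and return the classical constant in the classical setting. They leave open what the correct constant is outside that setting.

An older bound needs neither a derivative nor a Fisher information. \citet{barankin} found the smallest variance of an unbiased estimator of any functional in any model. In smooth models his bound contains that of \citet{bhatt}, which involves derivatives of all orders. It says nothing about biased estimators, and so it has had little part in minimax theory. This manuscript shows that, for functionals that aggregate many parameters, the restriction to unbiased estimators can be removed with no loss in the constant.

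\subsection{Summary of main results}
The first result concerns an arbitrary sequence of experiments. We localize by a prior $Q_n$, and call parameter sets $A_n$ \emph{typical} if $Q_n(A_n)\to1$. Draw $\theta\sim Q_n$, then data from $P_\theta$, then a new parameter from the posterior, and continue. Suppose that the values of the functional $\psi_n$ along such chains are jointly asymptotically normal (Definition~\ref{def:tree}), with autocovariances $\int_0^1x^j\,d\nu(x)$. Theorem~\ref{thm:lam} states that the minimax squared error over typical sets is asymptotically
\begin{equation}\label{eq:V}
V:=\int_{[0,1]}\frac{1-x}{x}\,d\nu(x)\in[0,\infty],
\end{equation}
and that the optimal error distribution is $N(0,V)$ for all the usual losses. The quantity $V$ is a limit of Barankin bounds. No differentiability, domination or likelihood expansion is assumed. Theorem~\ref{thm:clt} shows, for two large classes of problems, that the joint normality follows from asymptotic normality of the single variable $\psi_n(\theta)$.

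The second result is localized at a point and has a converse. Let $X\sim N(\theta,I_d)$ with $d$ arbitrary, and let $\psi$ be a polynomial of bounded degree. Its unbiased estimator $U$ has variance
\begin{equation}\label{eq:B}
B(\theta):=\sum_{k\ge1}\frac{\|\nabla^k\psi(\theta)\|^2}{k!}.
\end{equation}
Under a local boundedness condition on $B$, Theorem~\ref{thm:iff} states that
\[
U\text{ is locally asymptotically minimax}\quad\Longleftrightarrow\quad U\text{ is asymptotically normal}.
\]
In that case the efficiency bound is the whole sum \eqref{eq:B}, whereas the classical bound is its first term. The theorem also identifies the local minimax risk when normality fails.

For a concrete instance, observe a symmetric $d\times d$ matrix $\Theta$ in Gaussian noise with off-diagonal variance $t/d$. For every polynomial $f$, Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:intro-spec}
\lim_{d\to\infty}\,\inf_T\sup_{\|\Theta\|_{\rm op}\le M}\E_\Theta|T-\tr f(\Theta)|^2=\max_\mu\ 2\sum_{k\ge1}\frac{t^k}{k}\int f'[\lambda_1,\dots,\lambda_k]^2\,d\mu^{\otimes k}.
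\end{equation}
Here $\mu$ ranges over probability measures on $[-M,M]$ and the brackets denote divided differences.

\subsection{Motivation}
\subsubsection{Limitations of first-order bounds}
Take $\psi(\theta)=\|\theta\|^2$, so that $B(\theta)=4\|\theta\|^2+2d$. On the ball $\|\theta\|^2\le\varepsilon d$, the van Trees bound is at most $4\varepsilon d$ for every prior. It misses the term $2d$, which is known to be unavoidable.

Replacing $\psi$ by a surrogate $\phi$, as in \citet{tk}, does not recover this term. Integration by parts shows that the square root of the van Trees bound then grows by at most $\|\phi-\psi\|_{L_2(Q)}$, which is the price charged for the replacement. The augmented inequality of \citet{young} sharpens constants in several nonparametric problems, but it too is built on the first derivative and the Fisher information.

The difficulty is common when the dimension is comparable with the sample size. In \eqref{eq:intro-spec}, derivatives of all orders contribute on the same scale. The higher-order terms are the variances of the higher-order influence functions of \citet{robins08}. An efficiency theory for such estimators has to say when these terms are unavoidable, including their constants.

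\subsubsection{Existing results on higher-order and mixture bounds}
For smooth functionals of a Gaussian mean, \citet{kz} prove efficiency in regimes where the first term of \eqref{eq:B} dominates. When it does not, lower bounds usually compare two mixtures. This yields rates \citep{robins09}, a characterization up to constants for additive functionals \citep{pw}, and a sharp constant for the $\ell_1$ norm of a bounded mean, where the bias dominates \citep{cai}.

Two special cases of our lower bound are essentially known. For additive functionals of IID parameters, $V$ is the information bound of \citet{zhang}, and its finiteness is the range condition of \citet{vdv}. For quadratic functionals, mixtures with asymptotically Gaussian likelihood ratios are a standard tool \citep{ingster}. These are the closest earlier results. We are not aware of a previous sharp bound covering all orders of interaction, or of a converse such as the one in Theorem~\ref{thm:iff}.

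Several of our tools come from elsewhere. The chain that alternates data and posterior draws is the two-component Gibbs sampler \citep{liu}, which \citet{eaton} used to study admissibility. Lemma~\ref{lem:structure}(i) is one direction of the fourth moment theorem \citep{np, pt}. The idea of writing any Gaussian polynomial as a polynomial in nearly Gaussian ones appears in \citet{ds} and \citet{hmp}; we prove the version that we need. Product models are treated by the invariance method of \citet{moo}.

\subsection*{Organization.}
Section~\ref{sec:setup} fixes the setting and recalls the bounds for unbiased estimators. Section~\ref{sec:general} gives the general LAM theorem, and Section~\ref{sec:iff} characterizes when the unbiased estimator is efficient. Section~\ref{sec:apps} treats three examples, and Section~\ref{sec:end} lists what remains open. All proofs are in the appendices.

\subsection*{Notation.}
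We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $\mathcal W_2$ for the quadratic Wasserstein distance. A \emph{loss} is an even, lower semicontinuous function $\ell:\R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$. We put $r_\ell(v):=\int\ell\,dN(0,v)$ and $r_\ell(\infty):=\sup\ell$. A loss is \emph{simple} if it is Lipschitz and bounded by one. Every loss is an increasing limit of multiples of simple losses, so lower bounds need only be proved for simple ones.

\section{Setup and background}\label{sec:setup}
\subsection{Preliminaries}
For each $n$, let $\{P_\theta:\theta\in\Theta_n\}$ be a Markov kernel between standard Borel spaces, and let $Q_n$ be a prior on $\Theta_n$. The index $n$ need not be a sample size. The symbols $\E_\theta$ and $\Var_\theta$ refer to $X\sim P_\theta$. Without a subscript, they refer to the joint law of $(\theta,X)$ with $\theta\sim Q_n$. Define
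\[
\cT U(\theta):=\E_\theta U(X),\qquad \cT^*g(X):=\E[g(\theta)\mid X],\qquad \cK:=\cT\cT^*.
\]
The operator $\cK$ is self-adjoint on $L_2(Q_n)$, with spectrum in $[0,1]$. For a centered functional $\psi_n\in L_2(Q_n)$, its \emph{spectral measure} $\nu_n$ is the finite measure on $[0,1]$ with
\[
\langle\psi_n,\cK^j\psi_n\rangle=\int x^j\,d\nu_n(x),\qquad j\ge0.
\]
Centering does not affect the estimation problem, and we do it without comment. The Bayes risk under squared error is $\int(1-x)\,d\nu_n$.

\subsection{Lower bounds for unbiased estimators}
An estimator $U\in L_2$ is unbiased at $Q_n$-almost every $\theta$ when $\cT U=\psi_n$. The least squared norm of a solution of this equation is $\int x^{-1}d\nu_n$, and there is no solution if the integral diverges. Hence
\begin{equation}\label{eq:barankin}
\inf\left\{\int\Var_\theta U\,dQ_n:\ \cT U=\psi_n\right\}=\int\frac{1-x}{x}\,d\nu_n(x).
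\end{equation}
This is the bound of \citet{barankin}, with the variance averaged over $Q_n$.

In the model $N(\theta,I_d)$ the unbiased estimator is explicit. For a symmetric $k$-tensor $A$, let $I_k(A)$ be the Hermite polynomial with leading term $\langle A,z^{\otimes k}\rangle$. For a standard Gaussian argument $Z$ and any polynomial $F$,
\begin{equation}\label{eq:hermite}
\E I_k(A)^2=k!\,\|A\|^2,\qquad \E[I_k(A)F]=\E\langle A,\nabla^kF\rangle.
\end{equation}
A polynomial $\psi$ has a unique unbiased estimator $U$, a polynomial of the same degree. By \eqref{eq:hermite},
\begin{equation}\label{eq:expansion}
U(\theta+Z)-\psi(\theta)=\sum_{k\ge1}\frac1{k!}I_k\big(\nabla^k\psi(\theta)\big)(Z).
\end{equation}
Its variance is therefore the Bhattacharyya bound \eqref{eq:B}. With $m$ IID observations, the $k$th term of \eqref{eq:B} is multiplied by $m^{-k}$. We rescale so that the noise level is one.

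\section{A general local asymptotic minimax theorem}\label{sec:general}
\subsection{Lower bound based on tilted priors}
The van Trees inequality differentiates the model along a path of parameters. We use instead a path of priors, $dQ_{n,\lambda}\propto e^{\lambda g_n}dQ_n$, which is smooth in $\lambda$ whatever the model and the functional may be. Let $\theta'$ denote a posterior draw that is conditionally independent of $\theta$ given $X$.

\begin{proposition}\label{prop:tilt}
Let $\psi_n,g_n$ be real functions on $\Theta_n$, and let $m_n,S_n$ be real statistics. Put
\[
W_n:=\big(\psi_n(\theta)-m_n,\ g_n(\theta)-S_n\big),
\]
and define $W_n'$ in the same way from $\theta'$. Suppose that $(S_n,W_n,W_n')$ converges in law to a triple $(S,W,W')$ of independent centered Gaussian variables, with
\[
\Var S=b,\qquad \Cov W=\begin{pmatrix}a&c\\c&e\end{pmatrix}.
\]
For $\tau>0$ let $w(y):=\E\exp\{\Lambda y-\Lambda^2(b+e)/2\}$, where $\Lambda\sim N(0,\tau^2)$. Then, for every simple loss $\ell$ and all measurable $A_n\subseteq\Theta_n$,
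\begin{align*}
&\liminf_n\,\inf_T\sup_{\theta\in A_n}\E_\theta\,\ell\big(T-\psi_n(\theta)\big)\\
&\qquad\ge r_\ell\left(a+\frac{c^2}{b+\tau^{-2}}\right)-\sup_{M>0}\,\limsup_n\int_{A_n^c}\big(w(g_n)\wedge M\big)\,dQ_n.
\end{align*}
\end{proposition}

The fraction has the van Trees form. The constant $c$ is the derivative in $\lambda$ of the posterior mean of $\psi_n$, $b$ is the information about $\lambda$ in the data, and $\tau^{-2}$ is the information in the prior for $\lambda$. The term $a$ is the risk that would remain if $\lambda$ were known.

\subsection{The exact constant}
Consider a rooted tree in which every vertex has countably many children. The root carries a parameter drawn from $Q_n$. The children of a vertex carrying a parameter $\theta$ carry independent draws from $P_\theta$. The children of a vertex carrying data $X$ carry independent draws from the posterior given $X$. Every parameter $\theta_v$ in the tree has law $Q_n$.

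\begin{definition}\label{def:tree}
A sequence of centered functionals $\psi_n$ is \emph{tree-Gaussian} if $\psi_n^2$ is uniformly integrable under $Q_n$ and, for every finite set of parameter vertices, all subsequential limit laws of $(\psi_n(\theta_v))_v$ are Gaussian.
\end{definition}

\begin{theorem}\label{thm:lam}
Let $\psi_n$ be tree-Gaussian, suppose that $\nu_n\to\nu$ weakly, and define $V$ by \eqref{eq:V}.
\begin{enumerate}
\item[(i)] For every loss $\ell$ and all measurable sets with $Q_n(A_n)\to1$,
\[
\liminf_n\,\inf_T\sup_{\theta\in A_n}\E_\theta\,\ell\big(T-\psi_n(\theta)\big)\ge r_\ell(V).
\]
\item[(ii)] If $V<\infty$, there are estimators $T_n$ and sets $A_n$ with $Q_n(A_n)\to1$ such that
\[
\sup_{\theta\in A_n}\mathcal W_2\Big(\mathrm{Law}_\theta\big(T_n-\psi_n(\theta)\big),\,N(0,V)\Big)\longrightarrow0.
\]
In particular, the minimax squared error over these sets converges to $V$.
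\end{enumerate}
\end{theorem}

The convergence of $\nu_n$ can always be arranged along a subsequence. Typical sets play the role of the neighborhoods $\|\theta-\theta_0\|<cn^{-1/2}$, $c\to\infty$, in the classical theorem. Indeed, let $X\sim N(\theta,I)$, $Q_n=N(\theta_0,s^2I)$ and let $\psi$ be linear. Then $\nu$ is an atom of mass $s^2\|\nabla\psi\|^2$ at $s^2/(1+s^2)$, and $V=\|\nabla\psi\|^2$ for every $s>0$.

\begin{remark}[Surrogate efficiency and approximation bias]
By \eqref{eq:barankin} and the spectral theorem,
\[
\inf_U\int\Big\{\Var_\theta U+\delta^{-1}\big(\E_\theta U-\psi_n(\theta)\big)^2\Big\}dQ_n=\int\frac{1-x}{x+\delta(1-x)}\,d\nu_n(x).
\]
Letting $n\to\infty$ and then $\delta\downarrow0$ gives $V$. Thus $V$ is the least Barankin bound among surrogates of $\psi_n$ with negligible approximation error. This is an exact form of the trade-off proposed by \citet{tk}. If $1/x$ is uniformly integrable under $\nu_n$, then $V$ is simply the limit of \eqref{eq:barankin}.
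\end{remark}

\subsection{Reduction to a one-dimensional central limit theorem}
Definition~\ref{def:tree} appears to involve the model. In the following cases it can be checked from the law of $\psi_n(\theta)$ under the prior alone.

\begin{theorem}\label{thm:clt}
Let $\psi_n$ be centered with bounded variance. Each of the following implies that $\psi_n$ is tree-Gaussian.
\begin{enumerate}
\item[(i)] The pair $(\theta,X)$ is jointly Gaussian, the $\psi_n$ are polynomials of bounded degree, and $\psi_n(\theta)$ is asymptotically normal.
\item[(ii)] The prior is $Q_n=\pi^{\otimes n}$, and $P_\theta=\bigotimes_{i\le n}P_{n,i,\theta_i}$ for arbitrary kernels $P_{n,i,\cdot}$. The Hoeffding decomposition is $\psi_n=\sum_{1\le|J|\le K}\psi_{n,J}(\theta_J)$, where $K$ is fixed and the kernels with $|J|=k$ lie in a fixed finite-dimensional subspace of $L_2^0(\pi)^{\otimes k}$. Moreover, $\max_i\sum_{J\ni i}\|\psi_{n,J}\|_2^2\to0$ and $\psi_n(\theta)$ is asymptotically normal.
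\item[(iii)] For every $\delta>0$ there is a tree-Gaussian sequence $\phi_n$ with $\limsup_n\|\psi_n-\phi_n\|_2\le\delta$.
\end{enumerate}
\end{theorem}

Here $L_2^0(\pi)$ is the space of centered square-integrable functions. Part (ii) places no condition on the component models and no smoothness condition on the functional. Part (iii) carries (i) over to non-differentiable functionals.

\section{Efficiency of unbiased estimators}\label{sec:iff}
Let $X\sim N(\theta,I_{d_n})$, where $d_n$ is arbitrary. Fix functionals $\psi_n$ and base points $\theta_n^0$. We impose two conditions.
\begin{enumerate}[label=\textbf{(A\arabic*)}, leftmargin=1.6cm]
\item\label{A1} Each $\psi_n$ is a non-constant polynomial of degree at most a fixed $K$.
\item\label{A2} With $B_n$ as in \eqref{eq:B}, $\sigma_n^2:=B_n(\theta_n^0)$ and $\xi\sim N(0,I_{d_n})$,
\[
\sup_n\,\sup_{0\le s\le1}\ \sigma_n^{-2}\,\E B_n(\theta_n^0+s\xi)<\infty.
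\]
\end{enumerate}
Condition~\ref{A2} replaces the continuity of the efficiency bound that is assumed in the classical theorem. Let $U_n$ be the unbiased estimator of $\psi_n$. Our neighborhoods consist of the points at which its expansion \eqref{eq:expansion} is close to that at the base point:
\[
\cN_n(\varepsilon):=\bigg\{\theta:\ \sum_{k\ge1}\frac{\|\nabla^k\psi_n(\theta)-\nabla^k\psi_n(\theta_n^0)\|^2}{k!}\le\varepsilon^2\sigma_n^2\bigg\}.
\]
Define the normalized local minimax risk
\[
R_n(\varepsilon):=\sigma_n^{-2}\,\inf_T\sup_{\theta\in\cN_n(\varepsilon)}\E_\theta|T-\psi_n(\theta)|^2.
\]
The estimator $U_n$ shows that $R_n(\varepsilon)\le(1+\varepsilon)^2$.

The lower bound allows further localization. We say that measurable sets $C_n$ \emph{surround} $\theta_n^0$ if $\mathbb P(\theta_n^0+s\xi\in C_n)\to1$ for all sufficiently small $s>0$. When $d_n\to\infty$, balls of radius $\varepsilon\sqrt{d_n}$ are an example. This radius is an arbitrarily small fraction of $\|X-\theta\|$.

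\begin{theorem}\label{thm:iff}
Assume \ref{A1} and \ref{A2}. The following are equivalent.
\begin{enumerate}
\item[(i)] Under $\theta_n^0$, the error $(U_n-\psi_n(\theta_n^0))/\sigma_n$ converges in law to $N(0,1)$.
\item[(ii)] $\liminf_nR_n(\varepsilon)\ge1$ for every $\varepsilon>0$.
\item[(iii)] For every $\varepsilon>0$, every loss $\ell$ and all sets $C_n$ that surround $\theta_n^0$,
\[
\liminf_n\,\inf_T\sup_{\theta\in\cN_n(\varepsilon)\cap C_n}\E_\theta\,\ell\left(\frac{T-\psi_n(\theta)}{\sigma_n}\right)\ge r_\ell(1).
\]
\end{enumerate}
Whether or not these hold, every subsequence has a further subsequence along which the following is true for some $v\in[0,1]$. We have $\liminf_nR_n(\varepsilon)\ge v$ for every $\varepsilon>0$. For every $\delta>0$, there are $\varepsilon>0$ and estimators $T_n$ with
\[
\limsup_n\sup_{\theta\in\cN_n(\varepsilon)}\mathcal W_2\left(\mathrm{Law}_\theta\Big(\frac{T_n-\psi_n(\theta)}{\sigma_n}\Big),\,N(0,v)\right)\le\delta.
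\]
\end{theorem}

\begin{remark}[Why normality is necessary]
The proof splits the error of $U_n$ into a Gaussian part, whose variance $v$ is given by \eqref{eq:v}, and an asymptotically independent remainder. The remainder is asymptotically ancillary, so it can be subtracted. The Gaussian part cannot be reduced. For $\psi=\theta_1\theta_2+\theta_3$ at the origin, the remainder is $X_1X_2$ and $v=1/2$. For $\psi=\sum_{i\le m}\theta_{2i-1}\theta_{2i}$ at the origin, with $m\to\infty$, there is no remainder and $v=1$, although the gradient vanishes.
\end{remark}

\section{Applications: Exact minimax constants}\label{sec:apps}
\subsection{Spectral functionals of a noisy matrix}
A GOE matrix is a symmetric matrix whose upper triangular entries are independent centered normal variables, with variance one off the diagonal and two on it.

\begin{example}\label{ex:matrix}
We observe $Y=\Theta+\sqrt{t/d}\,G$, where $\Theta$ is a symmetric $d\times d$ matrix, $G$ is a GOE matrix and $t>0$ is fixed. The functional is $\psi(\Theta)=\tr f(\Theta)$.
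\end{example}

The noise has operator norm close to $2\sqrt t$, so it distorts the spectrum by an amount that does not vanish as $d\to\infty$. For a probability measure $\mu$, put
\[
V_f(\mu):=2\sum_{k\ge1}\frac{t^k}{k}\int f'[\lambda_1,\dots,\lambda_k]^2\,d\mu(\lambda_1)\cdots d\mu(\lambda_k).
\]

\begin{lemma}\label{lem:poly}
In Example~\ref{ex:matrix}, let $f$ be a non-constant polynomial. Suppose that the base matrices have bounded operator norms and that their spectral distributions converge to $\mu$. Then $\sigma_d^2\to V_f(\mu)$, and statements (i)--(iii) of Theorem~\ref{thm:iff} hold. Moreover, \eqref{eq:intro-spec} holds for every $M>0$, and the unbiased estimator attains the limit.
\end{lemma}

For $f(x)=x^3$, the limit in \eqref{eq:intro-spec} is $18tM^4+36t^2M^2+6t^3$. The first-order theory gives only $18tM^4$. Theorem~\ref{thm:lam} covers functions $f$ that are not polynomials.

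\begin{lemma}\label{lem:cheb}
In Example~\ref{ex:matrix}, let $Q_d$ be the law of $\sqrt{u/d}$ times a GOE matrix, where $u>0$. Let $f$ be Lipschitz, and continuously differentiable outside a finite set. Write $f(2\sqrt u\cos\varphi)=\sum_{k\ge0}c_k\cos k\varphi$. Then Theorem~\ref{thm:lam} applies, with
\[
V=\frac12\sum_{k\ge1}k\,c_k^2\left\{\Big(1+\frac tu\Big)^k-1\right\}.
\]
\end{lemma}

Bounded risk therefore forces $f$ to be analytic on the limiting spectrum, and $V=\infty$ for the nuclear norm. Among analytic functions there is a sharp threshold. Suppose that $f(x)=\log(z-x)$ on $[-2\sqrt u,2\sqrt u]$, where $z=\sqrt u(\omega+\omega^{-1})$ and $\omega>1$. Then $c_k=-2\omega^{-k}/k$, so that
\[
V=-2\log\left(1-\frac{t}{u(\omega^2-1)}\right)\quad\text{if }t<u(\omega^2-1),\qquad V=\infty\quad\text{otherwise}.
\]

\subsection{A non-differentiable functional in an irregular model}
The last example combines two test cases of \citet{tk}: the uniform model and a power of the positive part.

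\begin{example}\label{ex:unif}
We observe independent $X_i\sim\mathrm{Unif}(0,\theta_i)$, $i\le n$. With $\phi(\theta):=\max(\theta-1,0)^\alpha$ and $0<\alpha\le1$, the functional is $\psi_n=n^{-1/2}\sum_{i<n}\phi(\theta_i)\phi(\theta_{i+1})$. The prior is $\pi^{\otimes n}$ with $\pi=\mathrm{Unif}(0,2)$.
\end{example}

\begin{lemma}\label{lem:unif}
Theorem~\ref{thm:lam} applies to Example~\ref{ex:unif}. If $\alpha\le1/2$, then $V=\infty$. If $\alpha>1/2$, put $h(x):=(x\phi(x))'$ and $\kappa:=\int\Var_\theta h\,d\pi$. Then
\[
V=\kappa^2+2\kappa\left\{\int\phi^2d\pi+\Big(\int\phi\,d\pi\Big)^2\right\},
\]
and the estimator $n^{-1/2}\sum_{i<n}h(X_i)h(X_{i+1})$ attains this squared error on typical sets.
\end{lemma}

\section{Concluding remarks}\label{sec:end}
This manuscript identifies the Barankin bound as the efficiency bound for asymptotically normal functionals, without differentiability of the functional or regularity of the model. For polynomial functionals of a Gaussian mean, normality is also necessary for the unbiased estimator to be efficient.

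The results have three limitations. They are asymptotic, and we give no rate of convergence to the constant. When $V=\infty$, Theorem~\ref{thm:lam} shows that the risk is of larger order than the prior variance of the functional, but it does not give that order. Finally, the estimator in Theorem~\ref{thm:lam}(ii) depends on the prior. The unbiased estimators of Theorem~\ref{thm:iff} and Lemmas~\ref{lem:poly} and~\ref{lem:unif} do not.

It would be useful to verify Definition~\ref{def:tree} for covariance matrices whose dimension is proportional to the sample size, and for semiparametric models in which the nuisance functions must remain bounded. The second case seems to need priors much narrower than the noise, and hence moderate deviations in place of a central limit theorem.

\newpage
\begin{appendices}
\section{Proofs of the general minimax bounds}
\subsection{Proof of Proposition~\ref{prop:tilt}}
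For bounded continuous $\chi$, conditional independence gives
\[
\E\big(\E[\chi(W_n)\mid X]\big)^2=\E\,\chi(W_n)\chi(W_n')\longrightarrow\big(\E\chi(W)\big)^2.
\]
Hence $\E[\chi(W_n)\mid X]\to\E\chi(W)$ in $L_2$. Applying this to a countable convergence-determining class, we obtain
\begin{equation}\label{eq:cond}
\Delta_n:=d_{\rm BL}\big(\mathrm{Law}(W_n\mid X),\mathrm{Law}(W)\big)\longrightarrow0\quad\text{in probability},
\end{equation}
where $d_{\rm BL}$ is the bounded Lipschitz distance.

Write $W=(W^1,W^2)$ and $w_M:=w\wedge M$. The function $w_M$ is bounded and Lipschitz. For any estimator $T$,
\[
\E w_M(g_n)\,\sup_{\theta\in A_n}\E_\theta\ell(T-\psi_n)\ \ge\ \E\big[w_M(g_n)\,\ell(T-\psi_n)\big]-\int_{A_n^c}w_M(g_n)\,dQ_n.
\]
The first factor on the left converges to $\E w_M(S+W^2)\le\E w(S+W^2)=1$.

Define
\[
F_M(y):=\inf_{t\in\R}\E\big[w_M(y+W^2)\,\ell(t-W^1)\big].
\]
The integrands are bounded and Lipschitz in $(y,W)$, uniformly in $t$. Conditioning on $X$ therefore gives
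\[
\E\big[w_M(g_n)\,\ell(T-\psi_n)\big]\ge\E F_M(S_n)-C_M\,\E\Delta_n\longrightarrow\E F_M(S),
\]
uniformly in $T$. Since $\ell\le1$, we have $\E F_M(S)\ge\E F_\infty(S)-\E(w-w_M)(S+W^2)$, and the last term vanishes as $M\to\infty$.

It remains to compute $\E F_\infty(S)$. This is the least risk for predicting $W^1$ from $S$ when their law is tilted by $w(S+W^2)$. Under the tilted law, given $\Lambda$, the variables $S\sim N(\Lambda b,b)$ and $W^1\sim N(\Lambda c,a)$ are independent. Thus $W^1$ given $S$ is normal with variance $a+c^2/(b+\tau^{-2})$. By Anderson's lemma, $\E F_\infty(S)$ equals $r_\ell$ of this variance. \qed

The same proof applies when all limits are taken along an ultrafilter.

\subsection{Proof of Theorem~\ref{thm:lam}}
We use the following observation.
\begin{quote}
$(\ast)$ Consider sequences of random vectors with uniformly integrable squared norms, all of whose subsequential limits are Gaussian. This class is closed under approximation in the seminorm $\limsup_n\|\cdot\|_2$.
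\end{quote}
It holds because uniform integrability is preserved by such approximation, and because the Gaussian laws are closed in $\mathcal W_2$.

Fix a parameter vertex $v$ and $j\ge1$. Average $\psi_n$ over $N$ descendants of $v$ at distance $2j$, reached through distinct children. Given $\theta_v$, the terms are independent with mean $\cK^j\psi_n(\theta_v)$. So the average approximates this mean with $L_2$ error at most $N^{-1/2}\|\psi_n\|_2$. In the same way, $\cT^*\cK^j\psi_n$ at a data vertex is approximated by averages over descendants at distance $2j+1$. By $(\ast)$, any finite collection of the variables $q(\cK)\psi_n(\theta_v)$ and $\cT^*q(\cK)\psi_n(X_u)$, with $q$ a polynomial, has uniformly integrable squares and only Gaussian limits.

\paragraph{Lower bound.}
Fix a polynomial $q$, and take
\[
g_n=q(\cK)\psi_n,\qquad m_n=\cT^*\psi_n,\qquad S_n=\cT^*g_n.
\]
Given $X$, the vectors $W_n$ and $W_n'$ are centered and independent. So $S_n$, $W_n$ and $W_n'$ are uncorrelated, and their Gaussian limits are independent. Proposition~\ref{prop:tilt} applies with
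\[
a=\int(1-x)\,d\nu,\quad b=\int xq^2\,d\nu,\quad c=\int(1-x)q\,d\nu,\quad e=\int(1-x)q^2\,d\nu.
\]
Its error term is zero because $Q_n(A_n^c)\to0$.

Now $c^2/(b+\tau^{-2})\ge2c-b-\tau^{-2}$. Let $\tau\to\infty$, and let $q$ tend uniformly on $[0,1]$ to $(1-x)/(x+\delta)$. The limit of $a+2c-b$ is at least
\[
\int\left\{1-x+\frac{(1-x)^2}{x+\delta}\right\}d\nu.
\]
This increases to $V$ as $\delta\downarrow0$, which proves (i).

\paragraph{Upper bound.}
Let $T=\cT^*q(\cK)\psi_n$. Then
\[
\E\Var_\theta T\to V_q:=\int x(1-x)q^2\,d\nu,\qquad\|\cT T-\psi_n\|_2^2\to\int(1-xq)^2\,d\nu.
\]
The values of $T-\cT T(\theta)$ at two children of the root are uncorrelated, hence asymptotically independent $N(0,V_q)$ variables. As in \eqref{eq:cond}, the law of $T-\cT T(\theta)$ given $\theta$ converges weakly to $N(0,V_q)$ in probability.

By lower semicontinuity of second moments, $(V_q-\Var_\theta T)_+\to0$ in $L_1$. Since the means also converge, $\Var_\theta T\to V_q$ in $L_1$. The conditional law therefore converges in $\mathcal W_2$, in probability.

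Let $q$ tend uniformly to $1/(x+\delta)$, and then let $\delta\downarrow0$. Then $V_q\to V$. The limiting squared bias tends to $\nu(\{0\})$, which is zero because $V<\infty$. A diagonal choice of $q$ gives estimators for which the distance in (ii) tends to zero in $Q_n$-probability. This is equivalent to (ii). \qed

\section{Technical facts about Gaussian polynomials}\label{app:poly}
In this appendix $Z$ is a standard Gaussian vector whose dimension depends on $n$ and may be countably infinite. A polynomial means a finite sum $\sum_kI_k(A_k)$. For bounded degree, hypercontractivity makes all $L_p$ norms with $p<\infty$ equivalent, with dimension-free constants \citep[Chapter~5]{janson}. The norms $\|\nabla^kF\|$ are likewise bounded in every such $L_p$ by a multiple of $\|F\|_2$.

Fix a free ultrafilter on the integers, and take all limits in $n$ along it. This only saves repeated passage to subsequences: a bounded sequence converges if and only if it has the same limit along every free ultrafilter.

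Let $\cA_k$ consist of the sequences $F=(F_n)$ of polynomials of degree at most $k$ that are bounded in $L_2$. We identify two sequences when $\lim\|F_n-F_n'\|_2=0$. With $\langle F,G\rangle:=\lim\E F_nG_n$, this is a Hilbert space, being an ultraproduct of Hilbert spaces. By hypercontractivity, multiplication $\cA_j\times\cA_k\to\cA_{j+k}$ is continuous.

Call $h=\big(\sum_{k=1}^KI_k(A_{n,k})\big)_n\in\cA_K$ \emph{flat} if, for all $1\le r<k\le K$,
\[
\lim_n\ \sup\big\{|\langle A_{n,k},C\otimes D\rangle|:\ \|C\|=\|D\|=1\big\}=0,
\]
where $C$ and $D$ have orders $r$ and $k-r$. The flat elements form a closed subspace $H$ of $\cA_K$, and each Hermite component of a flat element is flat.

Flatness is preserved when a fixed contraction is applied in every slot of the tensors. In particular, suppose that a standard Gaussian vector is written as $O\Gamma$, with $\Gamma$ a larger standard Gaussian vector and $OO^\top=I$. Then $h(O\Gamma)$ has the tensors $(O^\top)^{\otimes k}A_{n,k}$, so it is flat as a polynomial in $\Gamma$.

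For $h\in H$ define
\[
\partial_hF:=\Big(\sum_k\langle A_{n,k},\nabla^kF_n\rangle\Big)_n.
\]
This operator is bounded on each $\cA_j$, annihilates constants and commutes with translations.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] For $h,h'\in H$, the operator $\partial_h$ obeys the product rule and $\partial_hh'=\langle h,h'\rangle$. The elements of $H$ are jointly Gaussian in the limit.
\item[(ii)] For $f$ in the symmetric tensor power $H^{\odot m}$, let $J_m(f)\in\cA_{mK}$ be the corresponding Hermite polynomial in the elements of $H$. Every $F\in\cA_K$ has a unique expansion $F=\sum_{m=0}^KJ_m(f_m)$.
\item[(iii)] If $F\in\cA_K$ is centered and its limit law is Gaussian, then $F\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Leibniz formula,
\[
\langle A_{n,k},\nabla^k(FG)\rangle=\sum_{r=0}^k\binom kr\langle A_{n,k},\nabla^rF\otimes\nabla^{k-r}G\rangle.
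\]
By flatness of $h$, a term with $0<r<k$ is pointwise $o(1)\|\nabla^rF\|\|\nabla^{k-r}G\|$, so it vanishes in $L_2$. This is the product rule.

Let $h'$ have tensors $A'_{n,l}$. The polynomial $\langle A_{n,k},\nabla^kI_l(A'_{n,l})\rangle$ is zero if $l<k$, and equals $k!\langle A_{n,k},A'_{n,k}\rangle$ if $l=k$. If $l>k$, it is a multiple of $I_{l-k}$ applied to the contraction of $A'_{n,l}$ with $A_{n,k}$. This vanishes in the limit by flatness of $h'$. Hence $\partial_hh'=\langle h,h'\rangle$.

By \eqref{eq:hermite}, $\langle h,F\rangle=\langle1,\partial_hF\rangle$. Taking $F=h_1\cdots h_j$ gives the recursion for Gaussian moments, and the method of moments applies.

(ii) By (i), Hermite polynomials in finitely many elements of $H$ have the usual inner products. So $J_m$ extends by continuity to $H^{\odot m}$, and expansions are unique. Let $\mathcal G_k$ be the closed space of all sums $\sum_{m\le k}J_m(f_m)$. We show by induction that $\cA_k\subseteq\mathcal G_k$ for $k\le K$. The case $k=0$ is trivial.

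Let $C_n,D_n$ be bounded symmetric tensors of orders $r$ and $k-r$, where $0<r<k$. By the induction hypothesis and the continuity of multiplication, $I_r(C)I_{k-r}(D)\in\mathcal G_k$. This product differs by an element of $\cA_{k-1}$ from $I_k$ of the symmetrization of $C\otimes D$. The latter therefore lies in $\mathcal G_k$ as well. An element $I_k(A)$ that is orthogonal to all of these is flat, as one sees by taking $C_n,D_n$ to nearly attain the supremum in the definition. So it lies in $H\subseteq\mathcal G_k$, and $\cA_k\subseteq\mathcal G_k$.

(iii) By (i) and (ii), the limit law of $F$ is that of a finite Wiener chaos expansion with kernels $f_m$. Such an expansion of exact degree $m\ge1$ satisfies $\mathbb P(|F|>x)\ge\exp(-Cx^{2/m})$ for large $x$ \citep[Theorem~6.12]{janson}. A Gaussian law therefore forces $f_m=0$ for all $m\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}
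Part (iii) is observation $(\ast)$.

For (i), write $\theta$ as an affine function of a standard Gaussian vector $\xi$ of minimal dimension. By Lemma~\ref{lem:structure}(iii), $\psi_n$ is flat as a polynomial in $\xi$, along every free ultrafilter. The vectors $\xi_v$ at finitely many vertices are jointly Gaussian, so each has the form $O_v\Gamma$ for one standard Gaussian vector $\Gamma$. The variables $\psi_n(\theta_v)$ are therefore flat in $\Gamma$, and Lemma~\ref{lem:structure}(i) applies. Uniform integrability follows from hypercontractivity.

For (ii), choose an orthonormal basis $e_1,e_2,\dots$ of $L_2^0(\pi)$ consisting of bounded functions. Then $\psi_n$ is a polynomial $F_n$ in the variables $e_j(\theta_i)$, and each monomial contains at most one variable for each $i$. Let $F_n^m$ keep the monomials that use only $e_1,\dots,e_m$. The kernels lie in fixed finite-dimensional spaces, so
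\[
\sup_n\|F_n-F_n^m\|_2\longrightarrow0\qquad(m\to\infty).
\]
This norm is unchanged if the $e_j(\theta_i)$ are replaced by independent standard normal variables. We call the result of that replacement the Gaussian version.

Fix $m$ and a finite set of vertices. Both the model and the posterior factorize. So the vectors $(e_j(\theta_{v,i}))_{v,\,j\le m}$ are independent over $i$. Replace them, one $i$ at a time, by centered Gaussian vectors with the same covariance.

At step $i$, let $D_{v,i}$ be the part of $F_n^m$ at vertex $v$ that involves coordinate $i$. Its variance is at most $\iota_i:=\sum_{J\ni i}\|\psi_{n,J}\|_2^2$. Multilinear polynomials of degree at most $K$ in independent vectors, each distributed as $(e_1,\dots,e_m)$ or as a standard Gaussian vector, satisfy $\|\cdot\|_3\le C\|\cdot\|_2$ with $C$ independent of $n$ \citep[Section~3]{moo}. Hence $\E|D_{v,i}|^3\le C\iota_i^{3/2}$.

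Take a test function of the values at the chosen vertices, with bounded derivatives up to order three. The terms of order at most two in its Taylor expansion in the $D_{v,i}$ have the same expectation before and after step $i$. The total change in expectation is therefore at most
\[
C\sum_i\iota_i^{3/2}\le CK\|\psi_n\|_2^2\max_i\iota_i^{1/2}\longrightarrow0.
\]

Apply this first with a single vertex, and let $m\to\infty$. It follows that the Gaussian version of $F_n$ is asymptotically normal. It is flat by Lemma~\ref{lem:structure}(iii), and so is the Gaussian version of $F_n^m$, whose tensors are projections of those of $F_n$. As in (i), the values of the latter at finitely many vertices are jointly Gaussian in the limit. By the replacement argument and the $L_3$ bound, $F_n^m$ is tree-Gaussian. Part (iii) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:iff}}
After a translation and an affine change of the functional, we have $\theta_n^0=0$, $\psi_n(0)=0$ and $\sigma_n=1$. By \eqref{eq:expansion},
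\begin{equation}\label{eq:nbhd}
\theta\in\cN_n(\varepsilon)\quad\Longleftrightarrow\quad\|U_n(\theta+Z)-\psi_n(\theta)-U_n(Z)\|_2\le\varepsilon.
\end{equation}
Fix a free ultrafilter, and expand $U=\sum_{m=1}^KJ_m(f_m)$ by Lemma~\ref{lem:structure}. For $m\ge2$, let $L_m\subseteq H$ be the closed span of the contractions of $f_m$ with $m-1$ elements of $H$. By symmetry, $f_m\in L_m^{\odot m}$. Let $L$ be the closed span of $L_2,\dots,L_K$, and define
\begin{equation}\label{eq:v}
p:=\text{the projection of }f_1\text{ onto }L^\perp,\qquad v:=\langle p,p\rangle.
\end{equation}
Then $U-p$ is a limit of polynomials of degree at most $K$ in elements of $L$. Also, $v=1$ if and only if $U\in H$. By Lemma~\ref{lem:structure}, this holds if and only if the limit law of $U$ is $N(0,1)$. We show that $v$ is the local minimax constant along the ultrafilter.

\subsection{Upper bound}
Call a sequence $F_n$ of polynomials, of bounded degree and bounded in $L_2$, \emph{ancillary} if
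\[
\lim_{\varepsilon\downarrow0}\,\lim_n\,\sup_{\theta\in\cN_n(\varepsilon)}\|F_n(\theta+Z)-F_n(Z)\|_2=0.
\]
Constants are ancillary. So are sums of ancillary sequences and, by hypercontractivity, products. Each $\partial_h$ preserves ancillarity, because it is bounded and commutes with translations. It also annihilates constants, so \eqref{eq:nbhd} shows that $\partial_hU$ is ancillary.

Let $\cB_j$ be the closure in $\cA_j$ of the ancillary sequences of degree at most $j$. By continuity, $\cB_j\cB_k\subseteq\cB_{j+k}$ and $\partial_h\cB_j\subseteq\cB_j$.

We claim that, for each $m\ge2$, both $L_m$ and $J_m(f_m)$ are contained in some $\cB_j$. Argue by downward induction on $m$, and put
\[
F:=U-\sum_{l>m}J_l(f_l)=\sum_{l\le m}J_l(f_l).
\]
Since $m-1\ge1$, there is a $j$ such that $\partial_{h_1}\cdots\partial_{h_{m-1}}F\in\cB_j$ for all $h_1,\dots,h_{m-1}\in H$. By Lemma~\ref{lem:structure}(i), $\partial_h$ acts on $J_l(f)$ as the ordinary directional derivative. So this element equals a constant plus $m!$ times the contraction of $f_m$ with $h_1,\dots,h_{m-1}$. Hence $L_m\subseteq\cB_j$. As $f_m\in L_m^{\odot m}$, we also have $J_m(f_m)\in\cB_{mj}$. This proves the claim.

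Consequently $U-p\in\cB_j$ for some $j$. Given $\delta>0$, choose an ancillary sequence $F_n$ within $\delta/2$ of $U-p$, and set $T_n:=U_n-F_n$. By \eqref{eq:nbhd}, for all small $\varepsilon$,
\begin{equation}\label{eq:upper}
\lim_n\sup_{\theta\in\cN_n(\varepsilon)}\|T_n(\theta+Z)-\psi_n(\theta)-p_n(Z)\|_2\le\delta.
\end{equation}
The law of $p_n(Z)$ tends to $N(0,v)$ in $\mathcal W_2$.

\subsection{Lower bound}
Fix $\varepsilon>0$, sets $C_n$ surrounding the origin, and a simple loss $\ell$. We prove that
\begin{equation}\label{eq:lower}
\lim_n\,\inf_T\sup_{\theta\in\cN_n(\varepsilon)\cap C_n}\E_\theta\,\ell(T-\psi_n(\theta))\ge r_\ell(v).
\end{equation}
We may assume that $v>0$. The index $n$ is omitted where possible.

\paragraph{The prior and the tilt.}
For $0<s\le1$, let $\theta=s\xi$ and $X=s\xi+Z$, where $\xi$ and $Z$ are independent standard Gaussian vectors. Put
\[
Y:=\frac{X}{\sqrt{1+s^2}},\qquad\rho:=\frac{s}{\sqrt{1+s^2}}.
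\]
Then $Y$ is standard Gaussian and has correlation $\rho$ with $\xi$. Conditioning one of these two vectors on the other multiplies a Hermite polynomial of degree $k$ by $\rho^k$.

Let $p_k$ be the Hermite component of degree $k$ of $p$, and put $v_k:=\langle p_k,p_k\rangle$. Define
\[
\phi:=\sum_k\rho^kp_k(\xi),\qquad g:=\sum_k\rho^{-k}p_k(\xi),\qquad m:=\E[\phi\mid X],\qquad S:=\E[g\mid X]=p(Y).
\]
These variables, together with the values of $\phi$ and $g$ at a second posterior draw, are flat in a common Gaussian vector. As in the proof of Theorem~\ref{thm:lam}, Proposition~\ref{prop:tilt} applies to the functional $\phi$, with
\[
b=v,\qquad c=\sum_k(1-\rho^{2k})v_k.
\]
Fix $\tau$, and let $w$ and $w_M$ be as in that proposition and its proof.

\paragraph{The tilted prior stays in the neighborhood.}
Let $\gamma_n:=\E U(X)$ and
\[
D:=U(X)-\gamma_n-U(Z)-\phi.
\]
Then $\E[D\mid\theta]=\psi-\gamma_n-\phi$, and $\Var(D\mid\theta)$ is the square of the norm in \eqref{eq:nbhd}. We claim that
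\begin{equation}\label{eq:D}
\lim_n\E[w_M(g)D^2]\le C_\tau s^2,
\end{equation}
where $C_\tau$ does not depend on $M$ or $s$. Write $D=D_1+D_2$ with
\[
D_1:=U(Y)-U(Z)-\phi,\qquad D_2:=U(X)-\gamma_n-U(Y).
\]

Consider $D_1$. For $h\in H$, the limiting covariances of $g$ with $h(Y)$, $h(Z)$ and $\phi$ are $\langle p,h\rangle$, $0$ and $v$. So in the limit $g$ is uncorrelated with $p(Y)-p(Z)-\phi$, and with $h(Y)$ and $h(Z)$ for every $h\in L$. All these variables are jointly Gaussian in the limit, and $D_1$ is a limit of polynomials in them. Hence $D_1$ is asymptotically independent of $g$.

The vectors $Y$ and $Z$ have correlation $(1+s^2)^{-1/2}$, which gives $\|U(Y)-U(Z)\|_2^2\le Ks^2$. Also $\lim\|\phi\|_2\le s$. Therefore
\[
\lim_n\E[w_M(g)D_1^2]\le\lim_n\E D_1^2\le Cs^2.
\]

Now consider $D_2$. Conditioning on $\theta$ contracts centered functions of $X$ by the factor $\rho$, and $\rho^2\le1/2$. So $\Var U(X)\le2\,\E B(s\xi)$, which is bounded over $n$ and $s\in[0,1]$ by \ref{A2}. Thus
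\[
t\mapsto U(tY)-\E U(tY)
\]
is an $L_2$-valued polynomial of degree at most $K$ that is uniformly bounded on $[1,\sqrt2]$. It is therefore uniformly Lipschitz there, and $\|D_2\|_2\le Cs^2$. By hypercontractivity, the same bound holds in every $L_q$ with $q<\infty$.

By \eqref{eq:cond}, $\E[w_M(g)\mid X]-\bar w_M(S)\to0$ in probability, where
\[
\bar w_M(y):=\E w_M(y+W^2)\le\bar w(y):=\E\exp\{\Lambda y-\Lambda^2v/2\}.
\]
The function $\bar w$ is the density of $N(0,v+\tau^2v^2)$ with respect to $N(0,v)$. It does not depend on $s$, and it belongs to $L_q(N(0,v))$ for some $q>1$. Since $D_2$ is a function of $X$, and $\bar w_M$ is bounded and continuous, H\"older's inequality gives
\[
\lim_n\E[w_M(g)D_2^2]=\lim_n\E[\bar w_M(S)D_2^2]\le C_\tau s^4.
\]
This proves \eqref{eq:D}.

\paragraph{Passing to the limit.}
For $0<\eta\le\varepsilon$, let
\[
A_n:=\{\theta\in C_n:\ \E[D^2\mid\theta]\le\eta^2\}.
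\]
Then $A_n\subseteq\cN_n(\varepsilon)\cap C_n$, and $|\psi-\gamma_n-\phi|\le\eta$ on $A_n$. For small $s$, the prior probability of $C_n$ tends to one. By \eqref{eq:D} and Markov's inequality, the error term in Proposition~\ref{prop:tilt} is then at most $C_\tau s^2/\eta^2$. The left side of \eqref{eq:lower} is therefore at least
\[
r_\ell\left(\frac{c^2}{v+\tau^{-2}}\right)-\frac{C_\tau s^2}{\eta^2}-\eta\,\mathrm{Lip}(\ell).
\]
Let $s\downarrow0$, so that $c\to v$. Then let $\eta\downarrow0$ and finally $\tau\to\infty$. This proves \eqref{eq:lower}.

\subsection{Conclusion}
If (i) holds, then $v=1$ along every free ultrafilter, and \eqref{eq:lower} gives (iii). Statement (ii) is a special case of (iii). If (ii) holds, then \eqref{eq:upper} forces $v=1$ along every free ultrafilter, which gives (i).

For the last assertion, choose a free ultrafilter containing the given subsequence. Use \eqref{eq:lower} with squared error and $\varepsilon=1/j$, and \eqref{eq:upper} with $\delta=1/j$, for $j\ge1$. Only countably many real sequences are involved. Some further subsequence therefore has the same limits as the ultrafilter. \qed

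\section{Derivations for the examples}
\subsection{Proof of Lemma~\ref{lem:poly}}
Equip the symmetric matrices with the Frobenius inner product. Then $G/\sqrt2$ is standard Gaussian, and dividing $Y$ by $\sqrt{2t/d}$ gives the setting of Section~\ref{sec:iff}. Let $K$ be the degree of $f$. By orthogonal invariance, we may take $\Theta=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Expanding powers shows that the part of degree $k$ in $G$ of $\tr f(\Theta+\sqrt{t/d}\,G)$ is
\begin{equation}\label{eq:walks}
\frac1k\Big(\frac td\Big)^{k/2}\sum_{i_1,\dots,i_k}f'[\lambda_{i_1},\dots,\lambda_{i_k}]\,G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}.
\end{equation}
The $k$th term of \eqref{eq:expansion} is the Hermite polynomial with this leading part.

\paragraph{Variance.}
Distinct monomials give orthogonal Hermite polynomials, and each monomial arises from a bounded number of index tuples. The $O(d^{k-1})$ tuples with a repeated index therefore contribute $O(1/d)$ to the variance.

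Among tuples of distinct indices, each cycle occurs $2k$ times if $k\ge3$, and its monomial has variance one. If $k=2$, each edge occurs twice and $\Var(G_{ij}^2)=2$. If $k=1$, we use $\Var G_{ii}=2$. In every case we obtain the $k$th term of $V_f$. With $\mu_\Theta$ the spectral distribution of $\Theta$,
\begin{equation}\label{eq:Bmatrix}
|B(\Theta)-V_f(\mu_\Theta)|\le C\,(1+\|\Theta\|_{\rm op})^{2K}/d.
\end{equation}
The term $k=K$ of $V_f$ is a positive constant, and $\|G\|_{\rm op}/\sqrt d$ has bounded moments of all orders. Hence \ref{A2} holds and $\sigma_d^2\to V_f(\mu)$.

\paragraph{Normality.}
The tensor of \eqref{eq:walks} is indexed by $k$-tuples of edges, with loops allowed. Its entries are $O(d^{-k/2})$. They vanish unless the edges form a connected multigraph on $j\le k$ vertices. Split the tensor according to the finitely many isomorphism types of this edge-labeled multigraph.

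Fix a type and $0<r<k$. Suppose that the first $r$ edges cover $j_1$ vertices and the others cover $j_2$. By connectedness, $j_1+j_2\ge j+1$. View the tensor as a matrix with rows indexed by the first $r$ edges. Each row has $O(d^{j-j_1})$ nonzero entries and each column has $O(d^{j-j_2})$. By Schur's test, its operator norm is
\[
O\big(d^{(2j-j_1-j_2-k)/2}\big)=O(d^{-1/2}).
\]
The error of the unbiased estimator is thus flat. Lemma~\ref{lem:structure}(i) gives statement (i) of Theorem~\ref{thm:iff}.

\paragraph{The global constant.}
The upper bound in \eqref{eq:intro-spec} follows from \eqref{eq:Bmatrix}. For the lower bound, take $\mu$ supported in $[-M',M']$ with $M'<M$. Choose base matrices of norm at most $M'$ whose spectral distributions converge to $\mu$. Since $\|G\|_{\rm op}/\sqrt d\to2$ in probability, the set $\{\|\Theta\|_{\rm op}\le M\}$ surrounds them. Theorem~\ref{thm:iff}(iii) gives the lower bound $V_f(\mu)$. Such measures are weakly dense among probability measures on $[-M,M]$, and $V_f$ is weakly continuous there. \qed

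\subsection{Proof of Lemma~\ref{lem:cheb}}
Put $r:=u/(u+t)$. The operator $\cK$ multiplies Hermite polynomials of degree $k$ by $r^k$.

Let $\mathsf T_k$ be the Chebyshev polynomials. By \citet{joh}, under $Q_d$ the centered variables $\tr\mathsf T_k(\Theta/(2\sqrt u))$, $k\ge1$, converge jointly to independent $N(0,k/2)$ variables. Their second moments also converge, by hypercontractivity. The variance calculation for \eqref{eq:walks}, with base matrix zero and $u$ in place of $t$, shows that the component of degree $k$ of the $k$th variable alone has limiting variance $k/2$. Its other components therefore vanish in the limit.

For polynomial $f$, Theorem~\ref{thm:clt}(i) now shows that $\tr f(\Theta)$ is tree-Gaussian, and
\begin{equation}\label{eq:nucheb}
\nu=\frac12\sum_{k\ge1}k\,c_k^2\,\delta_{r^k}.
\end{equation}
For general $f$ and a polynomial $q$, the Gaussian Poincar\'e inequality and Wigner's theorem give
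\[
\limsup_d\,\Var\tr(f-q)(\Theta)\le2u\int(f'-q')^2\,d\mu_u,
\]
where $\mu_u$ is the semicircle law of variance $u$. Polynomials are dense in $L_2(\mu_u)$, so Theorem~\ref{thm:clt}(iii) applies. The right side equals $\frac12\sum_kk^2(c_k(f)-c_k(q))^2$. Since spectral measures depend continuously in total variation on the vector, \eqref{eq:nucheb} extends to $f$. Substituting it in \eqref{eq:V} gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}
Put $\mu:=\int\phi\,d\pi>0$ and $\phi_0:=\phi-\mu$. Up to a constant and two negligible boundary terms,
\[
\psi_n=\frac{2\mu}{\sqrt n}\sum_i\phi_0(\theta_i)+\frac1{\sqrt n}\sum_{i<n}\phi_0(\theta_i)\phi_0(\theta_{i+1}).
\]
The central limit theorem for one-dependent sequences shows that Theorem~\ref{thm:clt}(ii) applies. Let $\nu_0$ be the spectral measure of $\phi_0$ in the one-coordinate model. The operator $\cK$ is a tensor power, so $\nu$ is the sum of $4\mu^2\nu_0$ and the image of $\nu_0\otimes\nu_0$ under multiplication.

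The equation $\theta^{-1}\int_0^\theta h(x)\,dx=\phi(\theta)$ has the unique solution $h=(x\phi)'$ on $(0,2)$. The marginal density of $X_i$ is $\frac12\log(2/x)$, and $h(x)\sim\alpha(x-1)^{\alpha-1}$ as $x\downarrow1$. So $h$ is square-integrable exactly when $\alpha>1/2$. If $\alpha\le1/2$, then \eqref{eq:barankin} gives $\int x^{-1}d\nu_0=\infty$, and $V=\infty$.

If $\alpha>1/2$, put $\beta:=\int\phi_0^2\,d\pi$. Then $\int x^{-1}d\nu_0=\beta+\kappa$, and
\[
V=4\mu^2\kappa+(\beta+\kappa)^2-\beta^2,
\]
which is the stated value. Finally, write $\kappa_i:=\Var_{\theta_i}h$. The estimator in the lemma is unbiased, and apart from boundary terms its variance at $\theta$ is
\[
\frac1n\sum_i\Big\{\kappa_i\big(\phi(\theta_{i-1})+\phi(\theta_{i+1})\big)^2+\kappa_i\kappa_{i+1}\Big\}.
\]
By the law of large numbers, this converges to $V$ in $\pi^{\otimes n}$-probability. \qed

\end{appendices}
\end{document}
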